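\documentclass[11pt]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\numberwithin{equation}{section}

\title[Rationality of the Kronecker MLE]{Rationality of the Kronecker Maximum Likelihood Estimator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Drton, Grosdos and McCormack showed that for $n$ generic data matrices of size $m_1\times m_2$ with $m_1+1=nm_2$, the maximum likelihood estimator of a Kronecker covariance matrix exists uniquely if and only if $n\ge m_2$. They also showed that the estimator then has an explicit rational formula and that the maximum likelihood degree is one. We give a short, elementary proof of the whole theorem. The first likelihood equation forces a certain symmetric matrix to have rank at most one, and adding up the diagonal blocks of this matrix solves the second equation. The same computation yields further dimensions in which the estimator is rational.

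\smallskip
\noindent\textit{Keywords:} Kronecker covariance; likelihood equations; matrix normal model; maximum likelihood degree.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The matrix normal model}

When each observation in a study is a matrix, there are rarely enough observations to estimate all covariances among the entries. The matrix normal model \cite{Daw81} responds by describing the dependence along each of the two indices separately. A centered Gaussian random matrix of size $m_1\times m_2$ belongs to this model if its vectorization has covariance matrix
\[
\Sigma_2\otimes\Sigma_1,\qquad \Sigma_1\in\PD(m_1),\quad \Sigma_2\in\PD(m_2),
\]
where $\PD(m)$ denotes the set of real positive definite $m\times m$ matrices. We work with the concentration matrices $K_j=\Sigma_j^{-1}$.

\subsection{Maximum likelihood estimation}

Given a sample $Y_1,\dots,Y_n\in\R^{m_1\times m_2}$, a Kronecker maximum likelihood estimator (MLE) is a product $K_2\otimes K_1$ that maximizes the likelihood. It is usually approximated with the flip-flop algorithm \cite{Dut99}. The sample sizes for which it exists uniquely were studied in \cite{DKH21} and determined in \cite{DM21} with quiver representations. A second derivation, based on invariant theory, is given in \cite{DMW22}.

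These threshold results do not provide a formula for the estimator. The algebraic difficulty of finding one is measured by the maximum likelihood (ML) degree, the number of complex solutions of the likelihood equations for generic data. Here \emph{generic} means outside a proper algebraic subset of the sample space. A closed form for $n=2$ and $m_1=m_2+1$ appears in \cite{DKH21}. The subject of this article is the following theorem of Drton, Grosdos and McCormack.

\begin{theorem}[{\cite[Theorems 1.4 and 3.4]{DGM24}}]\label{thm:intro}
Let $m_1+1=nm_2$. For generic data, a unique Kronecker MLE exists exactly when $n\ge m_2$. In that case the MLE is the rational function of the data given in \eqref{eq:mle}, and the ML degree is one.
\end{theorem}

The proof in \cite{DGM24}, which is the only proof of the full statement known to us, passes to a profile likelihood and normalizes the data by a group action. It then transforms the objective with a determinant identity, established through Cauchy--Binet expansions and a sign computation in the exterior algebra. The transformed problem is handled by separate arguments: geodesic convexity for uniqueness, a degenerating family for non-existence, Lagrange multipliers for the formula, and a gradient computation for the ML degree. Applying Jacobi's complementary minor formula after a change of basis gives the determinant identity more quickly, but this leaves the other steps in place.

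Our proof makes none of these reductions and uses no determinant identity. We solve the original likelihood equations over $\C$ with one four-line computation, Lemma~\ref{lem:key}. The formula, its uniqueness, the non-existence for $n<m_2$ and the ML degree are all read off from it. The only inequality needed is $\log t\le t-1$, which shows that the solution is a maximizer.

The ideas behind the computation have a history. The kernel vector $d$ and the formula \eqref{eq:mle} come from \cite{DGM24}. Replacing a data matrix by its kernel is the castling transform \cite{SK77}, which was applied to existence and uniqueness of MLEs in \cite{DMW22}. The factorization of the matrix $R$ in Lemma~\ref{lem:key} is a form of Khatri's projection identity \cite{Kha66}. For whitened data, the computation is the one behind the reflection functors of Kruglyak and Roiter \cite{KR05}. Our contribution is to carry it out on the likelihood equations themselves, with the Kronecker factors unknown and complex. None of the cited results is assumed in the proofs.

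Section~\ref{sec:prelim} sets up the likelihood equations. In Section~\ref{sec:solution} we prove Theorem~\ref{thm:intro} as part of Theorem~\ref{thm:main}. Section~\ref{sec:higher}, which is not needed for that proof, repeats the computation for $m_1+1<nm_2$ and answers a question from \cite{DGM24}.

\section{Preliminaries}\label{sec:prelim}

In this section $m_1$, $m_2$ and $n$ are arbitrary positive integers.

\subsection{The likelihood equations}

After constants are dropped, the log-likelihood on $\PD(m_1)\times\PD(m_2)$ is
\[
\ell(K_1,K_2)=nm_2\log\det K_1+nm_1\log\det K_2-\sum_{i=1}^n\tr(K_1Y_iK_2Y_i^\top).
\]
Its gradients with respect to $K_1$ and $K_2$ are
\begin{equation}\label{eq:scores}
G_1=nm_2K_1^{-1}-\sum_{i=1}^nY_iK_2Y_i^\top,\qquad
G_2=nm_1K_2^{-1}-\sum_{i=1}^nY_i^\top K_1Y_i .
\end{equation}
By cyclicity of the trace,
\begin{equation}\label{eq:trace}
\tr(K_1G_1)=\tr(K_2G_2).
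\end{equation}

\begin{definition}
A \emph{solution} of the likelihood equations is a pair $(K_1,K_2)$ of invertible complex symmetric matrices with $G_1=0$ and $G_2=0$. The pairs $(t^{-1}K_1,tK_2)$, $t\neq0$, have the same Kronecker product and are said to agree \emph{up to scale}. The \emph{ML degree} is the number of solutions up to scale for generic data.
\end{definition}

\subsection{Positive definite solutions}

The following fact is well known and is usually deduced from geodesic convexity \cite{Wie12}. We include a direct proof, by a doubly stochastic argument familiar from operator scaling \cite{Gur04}.

\begin{lemma}\label{lem:max}
The maximizers of $\ell$ are exactly the positive definite solutions.
\end{lemma}

\begin{proof}
The domain of $\ell$ is open, so every maximizer is a solution. Conversely, let $(K_1,K_2)$ be a positive definite solution and $(K_1',K_2')$ any positive definite pair. Simultaneous diagonalization gives invertible real matrices $U,V$, with columns $u_p,v_q$, and numbers $a_p,b_q>0$ such that
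\[
K_1=UU^\top,\quad K_1'=U\diag(a_p)U^\top,\qquad K_2=VV^\top,\quad K_2'=V\diag(b_q)V^\top .
\]
Put $w_{pq}=\sum_i(u_p^\top Y_iv_q)^2$. The diagonal entries of $U^\top G_1U=0$ and $V^\top G_2V=0$ say that $\sum_qw_{pq}=nm_2$ and $\sum_pw_{pq}=nm_1$. Hence
\[
\ell(K_1',K_2')-\ell(K_1,K_2)=\sum_{p,q}w_{pq}\bigl(\log a_p+\log b_q-a_pb_q+1\bigr),
\]
which is at most zero because $\log t\le t-1$.
\end{proof}

\section{A direct solution for the Kronecker MLE}\label{sec:solution}

Let $m_1+1=nm_2$, and suppose that the $m_1\times nm_2$ matrix $Y=[Y_1|\dots|Y_n]$ has rank $m_1$. Its kernel, over $\R$ or $\C$, is then spanned by one real vector $d$. Cut $d$ into consecutive blocks $d_1,\dots,d_n\in\R^{m_2}$ and set
\[
S=\sum_{i=1}^nd_id_i^\top .
\]

\begin{lemma}\label{lem:key}
If $K_1,K_2$ are invertible complex symmetric matrices with $G_1=0$, then
\begin{equation}\label{eq:key}
K_2G_2K_2=cS-nK_2\qquad\text{for some }c\in\C .
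\end{equation}
\end{lemma}

\begin{proof}
Let $M=I_n\otimes K_2$ and consider the symmetric matrix
\begin{equation}\label{eq:R}
R=nm_2M-MY^\top K_1YM .
\end{equation}
The equation $G_1=0$ reads $YMY^\top K_1=nm_2I_{m_1}$, so $YR=0$. Thus every column of $R$ is a multiple of $d$, and symmetry gives $R=c\,dd^\top$. Adding the $n$ diagonal blocks of $R$ and using $n^2m_2=nm_1+n$, we obtain
\[
cS=n^2m_2K_2-K_2\Bigl(\sum_{i=1}^nY_i^\top K_1Y_i\Bigr)K_2=K_2G_2K_2+nK_2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $m_1+1=nm_2$ and let $Y$ have rank $m_1$.
\begin{enumerate}
\item[(a)] If $S$ is singular, there is no solution and no Kronecker MLE.
\item[(b)] If $S$ is invertible, the only solution up to scale is
\begin{equation}\label{eq:mle}
\hat K_1=\Bigl(\frac1{nm_2}\sum_{i=1}^nY_iSY_i^\top\Bigr)^{-1},\qquad \hat K_2=S,
\end{equation}
and $\hat K_2\otimes\hat K_1$ is the unique Kronecker MLE.
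\item[(c)] If $n<m_2$, then $S$ is singular. If $n\ge m_2$, then $S$ is invertible for generic data, the MLE is a rational function of the data, and the ML degree is one.
\end{enumerate}
\end{theorem}

\begin{proof}
At any solution, \eqref{eq:key} gives $nK_2=cS$. So $S$ is invertible, $K_2$ is a multiple of $S$, and $K_1$ is determined by $G_1=0$. Thus every solution agrees with \eqref{eq:mle} up to scale.

Conversely, let $S$ be invertible. Then $S$ and $\sum_iY_iSY_i^\top=Y(I_n\otimes S)Y^\top$ are positive definite, so \eqref{eq:mle} is a positive definite pair with $G_1=0$. For this pair, \eqref{eq:key} gives $\hat K_2G_2=(c-n)I_{m_2}$. This matrix has trace zero by \eqref{eq:trace}, so $G_2=0$. Together with Lemma~\ref{lem:max}, this proves (a) and (b).

For (c), note first that $S$ has rank at most $n$, so it is singular if $n<m_2$. Let $n\ge m_2$ and write $Y=[Y_*|y]$ with $Y_*$ square. Generically $Y_*$ is invertible, and we may take
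\[
d=\begin{pmatrix}Y_*^{-1}y\\-1\end{pmatrix},
\]
which makes \eqref{eq:mle} rational in $Y$. Every vector with last entry $-1$ arises in this way. In particular $d$ can have the blocks $0,\dots,0,-e_1,\dots,-e_{m_2}$, where the $e_j$ are the standard basis vectors, and then $S=I_{m_2}$. Hence the rational function $\det S$ is not identically zero, and (b) applies to generic data.
\end{proof}

Since generic data have rank $m_1$, this completes the proof of Theorem~\ref{thm:intro}.

\begin{remark}
In \cite{DGM24} the formula $\hat K_2=S$ is phrased as the statement that $S$ is, up to scale, the unique minimizer of
\[
h(K)=m_2\log\tr(SK^{-1})+\log\det K
\]
on $\PD(m_2)$, and the ML degree is computed from the complex critical points of $h$. This phrasing follows as well. For $K_2\in\PD(m_2)$, define $K_1(K_2)$ by $G_1=0$. By the chain rule, $G_2$ is the gradient of $\ell(K_1(K_2),K_2)$. Equations \eqref{eq:trace} and \eqref{eq:key} give $c=nm_2/\tr(SK_2^{-1})$, so that $G_2=-n\nabla h(K_2)$, where
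\[
\nabla h(K)=K^{-1}-\frac{m_2}{\tr(SK^{-1})}\,K^{-1}SK^{-1}.
\]
Thus $\ell(K_1(K_2),K_2)+nh(K_2)$ is constant, and for invertible $S$ part (b) shows that the minimizers of $h$ are the positive multiples of $S$. The complex zeros of $\nabla h$ are visibly the non-zero multiples of $S$, so the two ways of counting solutions agree.
\end{remark}

\begin{example}
Take $m_1=3$, $m_2=n=2$ and $Y=[I_3|y]$ with $y=(1,1,0)^\top$. Then $d_1=(1,1)^\top$ and $d_2=(0,-1)^\top$, and \eqref{eq:mle} gives
\[
\hat K_1=\begin{pmatrix}6&-4&-2\\-4&4&0\\-2&0&6\end{pmatrix},\qquad
\hat K_2=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
The equation $G_1=0$ holds by construction, and $G_2=0$ is confirmed by
\[
Y_1^\top\hat K_1Y_1+Y_2^\top\hat K_1Y_2
=\begin{pmatrix}6&-4\\-4&4\end{pmatrix}+\begin{pmatrix}6&-2\\-2&2\end{pmatrix}
=6\hat K_2^{-1}.
\]
\end{example}

\section{Higher-Dimensional Kernels}\label{sec:higher}

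We now allow any value $k=nm_2-m_1\ge1$. Let $Y$ have rank $m_1$, and let the rows of the real matrix $Z=[Z_1|\dots|Z_n]$ form a basis of the kernel of $Y$. We regard $Z_1,\dots,Z_n\in\R^{k\times m_2}$ as a second sample. That this castling transform preserves generic existence and uniqueness of the MLE is known from \cite{DMW22}. The matrix $R$ shows that it matches the individual complex solutions.

\begin{proposition}\label{prop:dual}
The map
\[
(K_1,K_2)\longmapsto(L,K_2^{-1}),\qquad L=\Bigl(\frac1{nm_2}\sum_{i=1}^nZ_iK_2^{-1}Z_i^\top\Bigr)^{-1},
\]
is a bijection from the solutions for $Y$ to the solutions for $Z$. The map and its inverse preserve positive definiteness and agreement up to scale.
\end{proposition}

\begin{proof}
Given a solution for $Y$, define $M$ and $R$ as in \eqref{eq:R}. Again $R$ is symmetric with $YR=0$, so $R=Z^\top LZ$ for some symmetric $k\times k$ matrix $L$. Since $ZY^\top=0$, we have $ZM^{-1}R=nm_2Z$, and cancelling $Z$ on the right gives
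\[
\Bigl(\sum_{i=1}^nZ_iK_2^{-1}Z_i^\top\Bigr)L=nm_2I_k .
\]
Adding the diagonal blocks of $R$ and using $G_2=0$ gives
\[
\sum_{i=1}^nZ_i^\top LZ_i=(n^2m_2-nm_1)K_2=nkK_2 .
\]
These are the likelihood equations for $Z$ at $(L,K_2^{-1})$, and the first shows that $L$ is as stated. The roles of $Y$ and $Z$ can be exchanged, and this gives the inverse map because a solution is determined by its second component. The last assertion is clear from the formula for $L$.
\end{proof}

\begin{corollary}\label{cor:family}
Let $2\le m\le n$, and define $r_0=1$, $r_1=m$ and $r_{j+1}=nr_j-r_{j-1}$. If $(m_1,m_2)=(r_{j+1},r_j)$ with $j\ge1$, then the ML degree for sample size $n$ is one, and for generic data the Kronecker MLE exists uniquely and is rational in the data.
\end{corollary}

\begin{proof}
The sequence $(r_j)$ is increasing, since $r_{j+1}-r_j\ge r_j-r_{j-1}$ by induction. By Lemma~\ref{lem:max}, it suffices to show that generic data have one solution up to scale, with a positive definite representative that is rational in the data. For $j=1$ this is Theorem~\ref{thm:main}.

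Let $j\ge2$, and note that $k=r_{j-1}$. Transposing the data exchanges $K_1$ and $K_2$. By induction, the claim therefore holds for all samples $Z$ of $k\times m_2$ matrices outside a proper algebraic set $W$. Fix $Z^0\notin W$ whose last $k$ columns form an invertible matrix $-A$. Write $Y=[Y_*|Y']$ with $Y_*$ square, and put
\[
Z(Y)=A\,\bigl[(Y_*^{-1}Y')^\top\,\big|\,{-I_k}\bigr].
\]
The rows of $Z(Y)$ form a basis of the kernel of $Y$. This rational map takes the value $Z^0$, so $Z(Y)\notin W$ for generic $Y$. Proposition~\ref{prop:dual} now carries the claim from $Z(Y)$ to $Y$.
\end{proof}

\section{Conclusion and Open Questions}

When $m_1+1=nm_2$, the Kronecker MLE is rational because the symmetric matrices annihilated by the data matrix form a line. For larger kernels, the same observation exchanges $m_1$ with $nm_2-m_1$. This accounts for the symmetry under $m_1\mapsto 2n-m_1$ of the ML degrees computed for $m_2=2$ in \cite[Table 2]{DGM24}.

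Drton, Grosdos and McCormack asked whether the MLE is rational only in the setting of Theorem~\ref{thm:intro} and in the setting $n=2$, $m_1=m_2+1$. Corollary~\ref{cor:family} contains the latter as the case $n=m=2$, and it shows that the answer is no. For example, $n=3$ and $m=2$ give the sequence $1,2,5,13,34,\dots$, so three generic matrices of size $13\times5$ have a rational MLE. We do not know whether every case of ML degree one with $m_1\ge m_2\ge2$ appears in Corollary~\ref{cor:family}.

\end{document}
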